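# Limits of shell approximations at the band center of the Erdős–Rényi graph with average degree above $e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-shell approximation to the adjacency spectrum of the Erdős–Rényi graph opens a spurious gap at zero energy. We study its extension to $n$ exactly treated shells, surrounded by a non-random medium with symmetric spectrum. For every average degree $\mu>e$ we find the limit of this approximation on the energy scale $1/n$. With a self-consistent medium the limit is a comb of equidistant $\delta$-peaks, and the error of the integrated density of states is at least of order $1/n$. Exactly one zero-energy value of the medium removes the artifact on this scale. We also prove, for $\mu>e$, that the true density of states averaged over $(0,\epsilon]$ has a finite positive limit.

## I. Introduction

The spectrum of a sparse random matrix is described by equations which are easy to write and hard to solve. For the Erdős–Rényi graph they were found by Rodgers and Bray [1] using replicas. They also follow from the cavity method [2], which was justified in [3]. Much of our analytical knowledge comes from replacing the surroundings of a vertex by an effective medium, as in the effective-medium and single-defect approximations [4,5].

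Slanina [6] obtained a self-consistent scheme of this kind, the single-shell approximation, from a variational form of the cavity equations. Its basic equation coincides with the Poisson case of one used in [7]. It yields a $\delta$-peak at the origin, as it should, but surrounds it with a false gap. Numerical diagonalization at average degree $\mu=3$ instead suggested a roughly logarithmic divergence there [6].

The band center is tied to the leaf-removal transition at $\mu=e$ [8]. The weight of the $\delta$-peak was predicted in [9] and established in [10]. The closest rigorous work is that of Coste and Salez [11]. They proved that the spectral mass of $(0,\epsilon]$, divided by $\epsilon$, tends to zero for $\mu<e$ and does not for $\mu>e$. This leaves room for a divergence.

The obvious way to improve the single-shell approximation is to treat more shells exactly. From the recursion method [12] it is familiar that a badly terminated chain reflects waves and produces false oscillations. On a random tree one might expect disorder to damp the reflection, and self-consistency to suppress it further.

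In this paper we show that neither happens at the band center when $\mu>e$. We compute the reflection coefficient of any non-random symmetric medium and find that self-consistent media reflect totally. The false gap then shrinks only as $1/n$ and is repeated periodically. The same calculation gives the true density at the origin, in the averaged sense, and shows that it is finite. The results are Theorems 1 and 2 in Secs. VI and VII.

## II. Shell approximations

Fix $\mu>e$. Let $\nu$ be the limiting eigenvalue distribution of the adjacency matrix of the graph with $N\to\infty$ vertices and edge probability $\mu/N$. Consider the random tree in which each vertex has a Poisson($\mu$) number of children. Sums over $i$ run over the children of $v$, and a quantity without a vertex argument is taken at the root.

A *medium* is a symmetric probability measure $\omega$ on the real line. We set
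$$g_0(v)=\int\frac{\omega(dE)}{z-E},\qquad g_{m+1}(v)=\frac1{z-\sum_i g_m(i)} .$$
Then $\mathbb E g_n$ is the Stieltjes transform of a symmetric probability measure $\nu_n$, which we call the *$n$-shell approximation*. The medium is *self-consistent* if $\nu_n=\omega$. For $n=1$, the substitution $g_0=z/\tau$ turns this condition into
$$z^2=\mu+\tau+e^{-\mu}\sum_{l\ge1}\frac{\mu^l}{l!}\,\frac{l^2}{\tau-l},$$
which is the single-shell equation of [6].

Self-consistent media exist for every $n\ge1$ by the Schauder–Tychonoff theorem. Indeed, $\omega\mapsto\nu_n$ is weakly continuous and $\nu_n$ has second moment $\mu$. Each such medium has an atom of weight at least $e^{-\mu}$ at zero, contributed by childless roots.

At $z=i\eta$ we have $g_m=-ix_m$, where
$$x_0(v)=h=\int\frac{\eta\,\omega(dE)}{E^2+\eta^2},\qquad x_{m+1}(v)=\frac1{\eta+\sum_i x_m(i)} .\tag{1}$$
We treat $h>0$ as a free parameter and write $s_n(\eta,h)=\mathbb E x_n$.

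We use two known facts. First, $\nu$ is symmetric and $s(\eta)=\int\eta\,\nu(dE)/(E^2+\eta^2)$ equals $\mathbb E x$. Here $x(v)>0$ is a function of the subtree of $v$ satisfying $x(v)=1/(\eta+\sum_i x(i))$ [3,10]. Since the recursion is monotone in the boundary values,
$$\inf_h s_n(\eta,h)\le s(\eta)\le\sup_h s_n(\eta,h).\tag{2}$$
Second, the equation $y=\mu\exp(-\mu e^{-y})$ has exactly three roots $a<a_*<b$. They satisfy $b=\mu e^{-a}$, $a=\mu e^{-b}$ and $a_*=\mu e^{-a_*}$, and [10,11]
$$\nu(\{0\})=M(a),\qquad M(y)=(1+y)e^{-y}+\exp(-\mu e^{-y})-1.\tag{3}$$

Put $\lambda=b-a$. Then $b/a=e^\lambda$, and therefore
$$ab=\frac{(\lambda/2)^2}{\sinh^2(\lambda/2)}<1 .$$
Let $K$ be a Poisson($\lambda$) variable conditioned to be positive. It has $\mathbb P(K=1)=a$ and $\mathbb EK=b$.

Below, $C$, $c>0$ and $\theta<1$ denote constants which may change from line to line and may depend on $\mu$ and on the order of a moment. By the *scaling regime* we mean $\eta\to0$ with $\eta m$ in a compact subset of $(0,\infty)$. Estimates in this regime are uniform in $h$.

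## III. Cavity fields at zero energy

We classify vertices as in [10,11], but at finite depth. Start from $\alpha_0=0$, $\beta_0=\infty$, and define
$$\alpha_{m+1}(v)=\frac1{1+\sum_i\beta_m(i)},\qquad \beta_{m+1}(v)=\frac1{\sum_i\alpha_m(i)} .$$
By induction, $\alpha_m$ increases to a limit $\alpha$, $\beta_m$ decreases to a limit $\beta$, and for all $h$
$$\alpha_m/\eta\le x_m\le\eta\beta_m .\tag{4}$$

At level $m$ we call a vertex *large* if $\alpha_m>0$, *small* if $\beta_m<\infty$, and *free* otherwise. These cases exclude each other. When no level is named, we refer to $\alpha$ and $\beta$.

The numbers $a_m=\mu\mathbb P(\alpha_m>0)$ and $b_m=\mu\mathbb P(\beta_m=\infty)$ obey $a_{m+1}=\mu e^{-b_m}$ and $b_{m+1}=\mu e^{-a_m}$. They converge to $a$ and $b$, exponentially fast because $ab<1$. So the type at level $m$ differs from the final type with probability at most $C\theta^m$.

We next show that, for every integer $p\ge1$, the moments
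$$A_m=\mathbb E[\alpha_m^{-p};\alpha_m>0],\qquad B_m=\mathbb E[\beta_m^{p};\beta_m<\infty]\tag{5}$$
are bounded in $m$. The probability $u_m(y)=\mathbb P(0<\alpha_m<1/y)$ tends to zero uniformly in $m$ as $y\to\infty$, since $\alpha_m$ is increasing. Hence, for any $\zeta>0$ and all sufficiently large $y$,
$$\mathbb P(y<\beta_{m+1}<\infty)\le e^{-a_m}\big(e^{\mu u_m(y)}-1\big)\le(1+\zeta)b_{m+1}u_m(y).$$
This gives $B_{m+1}\le C+(1+\zeta)b_{m+1}A_m$.

Given $\alpha_{m+1}>0$, the variable $1/\alpha_{m+1}-1$ is compound Poisson with $p$-th cumulant $\mu B_m$. If the lower moments are bounded, it follows that $A_{m+1}\le C+a_{m+1}B_m$. We choose $(1+\zeta)ab<1$ and conclude by induction on $p$. Fatou's lemma extends the bounds to $\alpha$ and $\beta$. In particular,
$$L=\mathbb E[1/\alpha\mid\text{large}]=1+\mu\,\mathbb E[\beta;\text{small}]<\infty .$$

For the free vertices we need a random variable $\xi\in(0,\infty)$ with
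$$\xi\overset{d}{=}\frac1{\xi_1+\dots+\xi_K},\tag{6}$$
where the $\xi_i$ are independent copies. Equations of this kind occur in the cavity theory of matchings [13].

To construct $\xi$, let $X\in[0,\infty]$ be a subsequential limit in law of the exact field $x$ as $\eta\to0$. It satisfies $X\overset d=1/\sum_iX_i$. Thus $a'=\mu\mathbb P(X=\infty)$ and $b'=\mu\mathbb P(X>0)$ obey $a'=\mu e^{-b'}$, $b'=\mu e^{-a'}$ and $a'\le b'$. Either $(a',b')=(a,b)$, or both equal $a_*$.

Suppose the latter, so that $X\in\{0,\infty\}$. We use Mecke's formula [14]: the mean of a sum over the points of a Poisson process is obtained by adding one point and integrating it against the intensity. With $x'$ an independent copy of $x$, it gives
$$1-\eta\,\mathbb Ex=\mu\,\mathbb E\frac{xx'}{1+xx'}\ge2\,\mathbb E\frac{\sum_ix(i)\mathbf 1_{x(i)>1}}{\eta+\sum_ix(i)}-\mu\,\mathbb P(x>1)^2 .$$
The inequality is inclusion–exclusion for the events $x>1$ and $x'>1$. In the limit,
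$$\nu(\{0\})\le1-2(1-e^{-a_*})+a_*^2/\mu=M(a_*).$$
But $M'(y)=e^{-y}[\mu\exp(-\mu e^{-y})-y]$ is negative on $(a,a_*)$, so this contradicts (3). Therefore $(a',b')=(a,b)$, and $X$ conditioned on $0<X<\infty$ solves (6). We fix this solution.

Both $\xi$ and $1/\xi$ have all moments. Indeed, (6) gives $\mathbb P(\xi>y)\le(1+\zeta)a\,\mathbb P(1/\xi>y)$ for large $y$. If the moments of order below $p$ are finite, then for any cutoff $Y$
$$\mathbb E(\xi\wedge Y)^p\le C+(1+\zeta)a\,\mathbb E\Big(\sum_{i\le K}\xi_i\wedge Y\Big)^p\le C'+(1+\zeta)ab\,\mathbb E(\xi\wedge Y)^p .$$
Letting $Y\to\infty$ bounds $\mathbb E\xi^p$, and (6) then bounds $\mathbb E\xi^{-p}$.

With $W(y)=y/(1+y)^2$ and an independent copy $\xi'$, we define three finite positive constants,
$$\rho=\frac{(1-ab)\,\lambda L\,\mathbb E\xi}{\pi\mu},\qquad \Gamma=\frac{\lambda^2}{\mu}\,\mathbb EW(\xi\xi'),\qquad\kappa=\frac{\pi\rho}{\Gamma}.\tag{7}$$

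Our last tool is a conservation law. Let $(y_i,F_i)$, with $y_i>0$ and $F_i\ge0$, form a Poisson process of finite intensity $\Lambda$. Let $S=\chi+\sum_iy_i$ with a constant $\chi\ge0$. Restricting averages to $S>0$, we have
$$\int d\Lambda\;F\,\mathbb EW(y/S)=\mathbb E\Big[\Big(\frac\chi S+\int d\Lambda\,W(y/S)\Big)\sum_i\frac{y_i}{S}F_i\Big].\tag{8}$$
Indeed, by Mecke's formula the left side is $\mathbb E\sum_iF_iy_i(\chi+\sum_{j\ne i}y_j)/S^2$. A second application, to the sum over $j$, gives the right side.

## IV. Free fields

Let $U_m$ have the law of $x_m$ given that the root is free at level $m$. Then $U_0=h$, and we can construct it jointly with a copy $\xi_m$ of $\xi$ through
$$U_{m+1}=\Big(\varepsilon_m+\sum_{i\le K_m}U_m^{(i)}\Big)^{-1},\qquad \xi_{m+1}=\Big(\sum_{i\le K}\xi_m^{(i)}\Big)^{-1}.\tag{9}$$
The pairs $(U_m^{(i)},\xi_m^{(i)})$ are independent copies of $(U_m,\xi_m)$. The number $K_m$ is Poisson($b_m-a_m$) conditioned to be positive, coupled to $K$ so that $\mathbb P(K_m\ne K)\le C\theta^m$. The variable $\varepsilon_m$ is $\eta$ plus the sum of $x_m(i)$ over the children which are small at level $m$. The pairs, $(K_m,K)$ and $\varepsilon_m$ are mutually independent. By (4) and (5), $\varepsilon_m/\eta\ge1$ has bounded moments.

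Put $w(y)=\mathbb EW(y\xi')$. Let $\langle\cdot\rangle$ denote the average at level $m$ with weight $w(\xi_m)/\mathbb Ew(\xi)$, and let $\|\cdot\|_p$ denote its norms. The weight is bounded and its inverse has all moments. Weighted and unweighted norms therefore control each other, at the cost of an arbitrarily small increase of the exponent.

The numbers $p_i=\xi_{m+1}\xi_m^{(i)}$, $i\le K$, sum to one, and (8) with $\chi=0$ becomes
$$\Big\langle\sum_{i\le K}p_iF^{(i)}\Big\rangle=\langle F\rangle .\tag{10}$$
Mecke's formula and (6) also give
$$\lambda\,\mathbb E[\xi W(\xi\xi')]=\mathbb E[\xi;K\ge2]=\mathbb E\xi-a\,\mathbb E\xi^{-1}=(1-ab)\mathbb E\xi .$$
Comparing with (7), we find
$$\kappa=L\langle\xi\rangle.\tag{11}$$

We follow the ratio $r_m=U_m/\xi_m$. Unless $K_m\ne K$, the ratio $r_{m+1}$ equals
$$\hat r=\frac1{\bar r+\xi_{m+1}\varepsilon_m},\qquad\bar r=\sum_{i\le K}p_ir_m^{(i)} .\tag{12}$$
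The exceptional event causes an error $\delta_m=\|r_{m+1}-\hat r\|_p+\|1/r_{m+1}-1/\hat r\|_p$. Both $r_{m+1}$ and $\hat r$ are at most $\sum_{i\le K}\xi_m^{(i)}/U_m^{(1)}$. Their inverses are at most $(\varepsilon_m+\sum_{i\le K+K_m}U_m^{(i)})/\xi_m^{(1)}$. Conditioning on $(K,K_m)$ and using Hölder's inequality, we obtain for $\eta\le1$ and every $p'>p$
$$\delta_m\le C_{p,p'}\,\theta^m\,\|r_m+1/r_m\|_{p'},\tag{13}$$
with $\theta$ independent of $p'$.

Write $H_m^\pm=\|r_m^{\pm1}\|_p$. Jensen's inequality and (10) give $\|\bar r^{\pm1}\|_p\le H_m^\pm$. Moreover, $\hat r\le\zeta^2/\bar r+(1-\zeta)^2/(\eta\xi_{m+1})$ for every $\zeta\in[0,1]$. Taking norms and optimizing $\zeta$, we get
$$H^-_{m+1}\le H_m^++C\eta+\delta_m,\qquad H^+_{m+1}\le\frac{H_m^-}{1+c\eta H_m^-}+\delta_m .\tag{14}$$
We draw two consequences.

*Arbitrary $h$.* For $m\ge2$, all norms of $U_m^{\pm1}$ are $O(1/\eta)$. Hence $\delta_m\le\eta^2$ when $m\ge\ln^2\eta$ and $\eta$ is small. Starting from such an $m$, induction in (14) gives $H^-_{m+2k}\le1/(c\eta k)+C\eta k$. Thus
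$$H_m^\pm=O(1),\qquad\delta_m\le\eta^2\qquad\text{in the scaling regime.}\tag{15}$$

*Fixed $h$.* Equation (9) gives the crude bound $\|r_m+1/r_m\|_{2p}\le C^{m+1}$. We interpolate the norm in (13) between the exponents $p$ and $2p$, with $p'$ close to $p$. This yields $\delta_m\le C\theta^m(H_m^++H_m^-)$ with a new $\theta<1$. Adding the two inequalities (14) and iterating, we conclude that for fixed $h$ and $T$
$$H_m^\pm=O(1),\qquad\delta_m=O(\theta^m)\qquad\text{for }0\le m\le T/\eta.\tag{16}$$
The same bounds hold for all $m$ when $\eta=0$ and $\varepsilon_m=0$.

## V. Large and small fields

The large fields produce the $\delta$-peak, and we need the first correction to it. Throughout this section we work in the scaling regime. By (4), (5) and (15), $x_m$ has bounded moments on the event that the root is not large, and
$$\sigma_m:=\mu\,\mathbb E[x_m;\text{not large}]=\lambda\,\mathbb EU_m+o(1).\tag{17}$$
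Roots whose type at level $m$ is not final are negligible here, because $x_m\le1/\eta$.

Define a Markov kernel $P$ which moves away from the root. A large vertex $v$ moves to its child $i$, necessarily small, with probability $\alpha(v)\beta(i)$, and is killed with the remaining probability $\alpha(v)$. A small vertex $v$ moves to a large child $i$ with probability $\beta(v)\alpha(i)$.

Let $\mathfrak m$ be the measure on trees with density $\mu\mathbb E'[W(\alpha\beta');\beta'<\infty]$ on large roots and $\mu\mathbb E'W(\alpha'\beta)$ on small roots. Primes refer to an independent tree. We apply (8) to the small children with $\chi=1$, multiplying by $\mathbb P(\text{large})$, and to the large children with $\chi=0$. Adding the results gives
$$\mathfrak m(F)=\mathfrak m(PF)+\mathbb E[\alpha\,PF].\tag{18}$$
Hence $\mathfrak n=\mathfrak m+\alpha\mathbb P$ satisfies $\mathfrak nP\le\mathfrak n\le C\mathbb P$. Norms in this section refer to $\mathfrak n$.

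A path surviving $k$ steps either meets a vertex with $0<\alpha<k^{-1/2}$, or escapes at least $\lfloor k/2\rfloor$ killings of probability at least $k^{-1/2}$. Therefore
$$\gamma_k:=\mathfrak n(P^k1)\le Ck\,\mathbb P(0<\alpha<k^{-1/2})+C(1-k^{-1/2})^{\lfloor k/2\rfloor}.$$
By (5), $\gamma_k$ decays faster than any power of $k$. Two applications of the Cauchy–Schwarz inequality give
$$\|P^kF\|_p\le\gamma_k^{1/(2p)}\|F\|_{2p}.\tag{19}$$

Put $f_m=\eta x_m/\alpha$ on large vertices and $f_m=x_m/(\eta\beta)$ on small ones. The recursion (1) becomes
$$1/f_{m+1}=1+P(f_m-1)+\ell_m.\tag{20}$$
Here $\ell_m=0$ on large vertices, while on small ones
$$\ell_m=\eta\beta\Big(\eta+\sum_{i\text{ not large}}x_m(i)\Big).$$
Every norm of $\ell_m$ is $O(\eta)$.

Let $d_m=\max(f_m,1/f_m)-1$. Jensen's inequality in (20) gives $f_{m+1}\le1+P(1/f_m-1)$, and so $d_{m+1}\le Pd_m+\ell_m$. We iterate this $\lfloor m/2\rfloor$ times and use (19). For the last term we use the trivial bound $\|d_j\|_{2p}=O(\eta^{-2})$, valid for $j\ge2$. The result is $\|d_m\|_p=O(\eta)$ for every $p$.

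In particular, $x_m/\eta\to\beta$ in probability on small roots. Uniform integrability follows from (4) and (5), so
$$\mathbb E\varepsilon_m=L\eta+o(\eta).\tag{21}$$

We may now linearize (20), since $f-1=-(1/f-1)+(f-1)^2/f$ and the last term is at most $d^2$. Iterating and using (19) again,
$$f_n-1=-\sum_{k<n/2}(-P)^k\ell_{n-1-k}+O(\eta^2)\quad\text{in }L^1(\mathfrak n).$$
On large roots only odd $k$ contribute. The non-large children of a small vertex form a Poisson process independent of the transition probabilities leading to that vertex. Under the average, $\ell_m$ may thus be replaced by $\eta\beta(\eta+\sigma_m)$. Multiplying by $\alpha/\eta$, averaging, and adding the non-large roots, we get
$$s_n(\eta,h)-\frac{\mathbb E\alpha}\eta=\frac{\sigma_n}\mu+\sum_{k<n/2,\ k\text{ odd}}c_k\,\sigma_{n-1-k}+O(\eta),\tag{22}$$
where $c_k=\mathbb E[\alpha P^k(\beta\mathbf 1_{\rm small})]\ge0$.

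Iteration of (18) shows that $\sum_kc_k=\mathfrak m(\beta\mathbf 1_{\rm small})$. By Mecke's formula this equals
$$\mathbb E[\beta;\text{at least two large children}]=\frac{L-1}\mu-ae^{-a}L .$$
Consequently
$$\frac1\mu+\sum_kc_k=\frac{(1-ab)L}\mu .\tag{23}$$

## VI. Propagation through the shells

It remains to find $\mathbb EU_m$. We show that $r_m$ becomes non-random and obeys a differential equation. Take any sequence $\eta\to0$, with $h$ allowed to depend on $\eta$. Put $\phi_m=\langle r_m\rangle$ and $\psi_m=\langle1/r_m\rangle$. From (10) and (12),
$$\begin{aligned}\psi_{m+1}&=\phi_m+\langle\xi\rangle\,\mathbb E\varepsilon_m+O(\delta_m),\\ \phi_{m+1}&=\psi_m-J_m-\Big\langle\frac{\xi_{m+1}\varepsilon_m}{\bar r(\bar r+\xi_{m+1}\varepsilon_m)}\Big\rangle+O(\delta_m),\end{aligned}\tag{24}$$
where $J_m=\langle\sum_ip_i/r_m^{(i)}-1/\bar r\rangle\ge0$.

The term $J_m$ measures the randomness of $r_m$. Suppose it tends to zero along a sequence on which the moments of $r_m^{\pm1}$ are bounded. In any limit law of $(\xi_m,r_m)$, Fatou's lemma and strict convexity on the event $K=2$ force two independent copies of $r$ to be equal. So $r$ is constant. It follows that $r_m-\phi_m\to0$ in every norm and $\phi_m\psi_m\to1$.

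Consider a range $t_0\le\eta m\le T$ with $t_0>0$. Adding the equations (24) and using (15) shows that $\sum J_m=O(1)$ over this range. Call $m$ *good* if $J_m\le\sqrt\eta$. All but $O(\eta^{-1/2})$ steps are good. By (11) and (21), at good steps
$$\psi_{m+1}=\phi_m+\kappa\eta+o(\eta),\qquad\phi_{m+1}=\psi_m-J_m-\kappa\eta\psi_m^2+o(\eta),\tag{25}$$
and hence
$$\phi_{m+1}\psi_{m+1}-\phi_m\psi_m=-J_m\psi_{m+1}+o(\eta).$$
At the other steps these relations hold with error $O(\eta)$.

We sum the last relation between the first and the last good step. At both ends $\phi\psi=1+o(1)$, and $\psi_m\ge1/\phi_m\ge c$ throughout. So the sum of $J_m$ between these steps is $o(1)$. As $t_0$ and $T$ are arbitrary, $\sum J_m=o(1)$ on every such range.

Let $q_m=\phi_m$ for even $m$ and $q_m=\psi_m$ for odd $m$. By (25), $q_{m+2}-q_m=\kappa\eta(1-q_m^2)$ up to errors of total size $o(1)$. Along a subsequence, therefore, $q_m-q(\eta m)\to0$ in the scaling regime, where $q$ is a positive solution of $q'=\frac\kappa2(1-q^2)$ on $(0,\infty)$. All such solutions have the form
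$$q(t)=\frac{1+Re^{-\kappa t}}{1-Re^{-\kappa t}},\qquad-1\le R\le1 .$$
Since $J_m\to0$ now holds at every step of the scaling regime,
$$\mathbb EU_m=q(\eta m)^{(-1)^m}\,\mathbb E\xi+o(1).\tag{26}$$

To identify $R$, we first fix $h$ and run (9) at $\eta=0$. By (16) and (24), $\sum_mJ_m<\infty$. Hence $q_m$ converges, and $\phi_m\psi_m\to1$. The limit of $q_m$ is finite and positive, and it is proportional to $h$ because the recursion is homogeneous. We write it as $h/h_*$. This defines a constant $h_*=h_*(\mu)\in(0,\infty)$.

For fixed $m$, the numbers $\phi_m$ and $\psi_m$ tend to their $\eta=0$ values as $\eta\to0$. Moreover, (16) and (24) give
$$\psi_{j+1}\le\phi_j+C\eta+C\theta^j,\qquad\phi_{j+1}\le\psi_j+C\theta^j .$$
We iterate from step $m$ to step $t/\eta$, let $\eta\to0$, and then let $m\to\infty$. This gives $q(t)\le h/h_*+Ct$ and $1/q(t)\le h_*/h+Ct$. Thus $q(0+)=h/h_*$, which means
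$$R=R(h)=\frac{h-h_*}{h+h_*}.\tag{27}$$

If $h$ varies and tends to $h_0\in[0,\infty]$, we compare with fixed values, using that $\mathbb EU_m$ increases with $h$ for even $m$. Together with $|R|\le1$, this gives $R=R(h_0)$, where $R(0)=-1$ and $R(\infty)=1$. So (26) and (27) hold uniformly in $h$.

We insert (17), (23) and (26) in (22), where all indices of $\sigma$ have the parity of $n$. The bounds (2) then show that $\mathbb E\alpha=\lim_{\eta\to0}\eta s(\eta)=\nu(\{0\})$. They also confine the limit points of $s(\eta)-\nu(\{0\})/\eta$ between $\pi\rho\tanh(\kappa t/2)$ and $\pi\rho\coth(\kappa t/2)$, for every $t$. We have proved the following.

**Theorem 1.** *Let $\mu>e$, and let $\eta\to0$ with $\eta n\to t\in(0,\infty)$. Then, uniformly in $h>0$,*
$$s_n(\eta,h)=\frac{\nu(\{0\})}\eta+\pi\rho\,\frac{1+(-1)^nR(h)e^{-\kappa t}}{1-(-1)^nR(h)e^{-\kappa t}}+o(1).$$
*The exact transform satisfies $s(\eta)=\nu(\{0\})/\eta+\pi\rho+o(1)$ as $\eta\to0$.*

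## VII. Density of states

Take media $\omega_n$ whose transforms $h_n(\eta)$, defined in (1), satisfy
$$h_n(t/n)\to h_0\in[0,\infty]\quad\text{for every }t>0.\tag{28}$$
Let $n\to\infty$ with fixed parity, and put $R=(-1)^nR(h_0)$. Magnify the band center by defining
$$\Pi_n(B)=n\big[\nu_n(B/n)-\nu(\{0\})\delta_0(B)\big].$$
Theorem 1 says that $\int t\,\Pi_n(du)/(u^2+t^2)$ converges, for each $t>0$, to the same integral of
$$\Pi(du)=\rho\Big(1+2\sum_{k\ge1}R^k\cos k\kappa u\Big)du .$$
For $|R|<1$ this measure has density $\rho(1-R^2)/(1-2R\cos\kappa u+R^2)$. For $R=\pm1$ it is a comb of atoms of weight $2\pi\rho/\kappa=2\Gamma$.

The atom of $\Pi_n$ at zero could be negative, so the inversion needs a short argument. The measures $\tilde\Pi_n=u^2\Pi_n/[(1+u^2)(4+u^2)]$ are positive. Since
$$\frac{t^2}{u^2+t^2}-\frac1{u^2+1}=\frac{(t^2-1)u^2}{(u^2+t^2)(u^2+1)},$$
their integrals of $(4+u^2)/(t^2+u^2)$ converge for $t\ne1$. These functions span a dense subspace of the continuous functions of $|u|\in[0,\infty]$. Hence $\tilde\Pi_n$ converges weakly on this compact interval to the corresponding measure $\tilde\Pi$.

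Now $\mathbf 1_{|u|\le y}-1/(1+u^2)$ is the weight $u^2/[(1+u^2)(4+u^2)]$ times a bounded function, continuous except at $|u|=y$. Therefore $\Pi_n([-y,y])\to\Pi([-y,y])$ whenever $y>0$ is not an atom of $\Pi$. The same argument applies to $\nu$ itself, with $R=0$.

Let $\mathcal N_n$ and $\mathcal N$ be the distribution functions of $\nu_n$ and $\nu$. Using their symmetry and summing the Fourier series, we arrive at the main result.

**Theorem 2.** *Let $\mu>e$, with $\rho$, $\Gamma$ and $\kappa$ given by (7). The true density of states satisfies*
$$\lim_{\epsilon\to0^+}\nu\big((0,\epsilon]\big)/\epsilon=\rho\in(0,\infty).$$
*For symmetric non-random media obeying (28), let $n\to\infty$ with fixed parity and put $R=(-1)^nR(h_0)$. Then, for every $u>0$ with $R\cos\kappa u\ne1$,*
$$n\big[\mathcal N_n(u/n)-\mathcal N(u/n)\big]\to\frac{2\Gamma}\pi\arctan\frac{R\sin\kappa u}{1-R\cos\kappa u}.$$
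*In particular,*
$$\liminf_{n\to\infty}\;n\sup_E|\mathcal N_n(E)-\mathcal N(E)|\ge\frac{2\Gamma}\pi\arcsin|R(h_0)| .\tag{29}$$

A self-consistent medium has $h_n(\eta)\ge e^{-\mu}/\eta$. Thus $h_0=\infty$, and the bound (29) takes its largest possible value $\Gamma$. Apart from the true $\delta$-peak, the states near zero collect in peaks of weight $(2\Gamma+o(1))/n$ at
$$E\simeq\frac{2\Gamma}{\rho n}\,j\quad(n\text{ even}),\qquad E\simeq\frac{2\Gamma}{\rho n}\Big(j+\frac12\Big)\quad(n\text{ odd}),$$
for each fixed integer $j$. A closed interval between two peaks, fixed on the scale $1/n$, receives a vanishing fraction of its true mass. Summing over arbitrarily many such intervals shows that $n$ times the total variation error diverges.

The same comb appears for the tree cut at depth $n$, which corresponds to $\omega=\delta_0$. It even appears when the exact spectrum $\omega=\nu$ is used as the medium.

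In the opposite direction, the limiting error vanishes identically if and only if $h_0=h_*$. The semicircle law of radius $2/h_*$ is such a medium. With it, the error is $o(1/n)$ at every energy $u/n$.

## VIII. Conclusions

We determined how much additional shells improve the single-shell approximation near the band center, for $\mu>e$. Self-consistency puts the $\delta$-peak into the medium, and this makes the boundary totally reflecting. The tree does not damp the reflection on the scale $1/n$. The spurious gap of [6] thus survives as a periodic sequence of asymptotically empty intervals. Accuracy $\epsilon$ in the integrated density of states cannot be reached along this hierarchy at a rate better than $n\simeq\Gamma/\epsilon$. Among media obeying (28), only those with the zero-energy value $h_*$ avoid the artifact on this scale.

The true density of states has the finite averaged value $\rho$ at the origin. The rise seen numerically at $\mu=3$ must therefore saturate after averaging over $(0,\epsilon]$, and it is not a logarithmic divergence.

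Our asymptotics concern energies of order $1/n$. We have not proved an upper bound matching (29) over the whole spectrum, and $h_*$ is given as a limit rather than in closed form. The range $\mu\le e$, where free vertices are absent, was not treated.
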